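# When the kernel-induced space is a Gaussian Hilbert space: a sharp threshold for kernel principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ uniform points on a torus of dimension $d\ge3$ and a stationary kernel with generic widths and effective dimension $N^\beta$, where $\beta<d/(d+2)$. We prove that a typical block of $N^\alpha$ consecutive kernel principal components spans an asymptotically Gaussian Hilbert space if $\alpha<2\beta-1$, and does not if $\alpha>2\beta-1$.

## 1 Introduction

Analyses of kernel methods often treat the mapped data as Gaussian. The error bound of Durrant and Kabán [1] for the Kernel Fisher Linear Discriminant (KFLD) rests on this assumption, applied in the span $\mathcal H_N$ of the training features. For a bounded kernel it cannot be literally true, yet projections of kernel features are observed to look Gaussian [2]. This raises the question of which parts of $\mathcal H_N$ are Gaussian, and how the answer depends on the kernel width.

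The justification in [1, 2] appeals to the theorem of Diaconis and Freedman [3]. That theorem concerns directions drawn at random, whereas the natural coordinates of $\mathcal H_N$, the kernel principal components [4], are determined by the data. In fixed dimension these have been studied mainly where they approximate population eigenfunctions [5, 6, 7, 8], which need not be Gaussian. Gaussian eigenvectors are known for matrices with independent entries [9, 10] and, up to a possible loss of variance, for random regular graphs [11]. They are also the subject of Berry's conjecture for chaotic systems [12], whose conclusion Bourgain [13] obtained for toral eigenfunctions with suitably spread coefficients. None of these results covers a kernel matrix beyond the perturbative regime.

Here we answer the question for stationary kernels on a torus (Theorem 1). The deciding quantity is
$$\frac{(\text{effective dimension})^2}{N}=N^{2\beta-1},$$
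where the effective dimension is the ratio of trace to top eigenvalue that appears in the bound of [1]. In a typical block of components polynomially shorter than this, *every* linear combination is asymptotically Gaussian, even one chosen after seeing the data. The same holds jointly for any fixed number of blocks. Polynomially longer blocks are not Gaussian. In particular, single components turn Gaussian when the effective dimension passes $\sqrt N$. To our knowledge this is the first proof of Gaussianity for kernel principal components in fixed dimension.

The difficulty is that the relevant matrix can have far more entries than independent parameters. We use a first moment argument, and borrow from [11] the idea of blurring an almost eigenvector with a Gaussian wave before counting. The count must be accurate to leading exponential order, and we achieve this with the Blaschke–Santaló inequality. Our resolvent estimate follows the method of [14].

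We first describe the setting. We then state a result for a Gaussian matrix model and some facts about the population spectrum, and from these derive the main theorem. We close with its limitations. The proofs of Lemmas 1 and 2 are in the Appendix.

### 1.1 The problem

Let $x_1,\dots,x_N$ be independent and uniform on $\mathbb T=\mathbb R^d/\mathbb Z^d$, with $d\ge3$ fixed. The kernel is
$$K(x,x')=\sum_{k\in\mathbb Z^d}\lambda_k\cos 2\pi k\cdot(x-x'),\qquad \lambda_k=F\!\left(\frac{Q(k)}{R^2}\right),\qquad Q(k)=\sum_{i=1}^d a_ik_i^2,$$
where $a\in[1,2]^d$, $R^d=N^\beta$ and $0<\beta<d/(d+2)$. The profile $F:[0,\infty)\to(0,1]$ is $C^1$, has $F'<0$, and is $O(t^{-s})$ for some $s>d/2$. This includes the periodized Gaussian, Laplace and Matérn kernels. The width along axis $i$ is proportional to $\sqrt{a_i}/R$, and $\sum_k\lambda_k/\max_k\lambda_k\asymp N^\beta$.

A Gaussian Hilbert space is a Hilbert space of random variables all of which are centred Gaussian. For a subspace $V\subset L_2(\mathbb T)$ we measure the departure from this property by
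$$\mathfrak d_p(V)=\sup_{f\in V,\ \|f\|=1}\ \sup_t\left|\int \mathbf 1\{f(x)\le t\}\,p(x)\,dx-\Phi(t)\right|.$$
Here $\Phi$ is the standard normal distribution function. The density $p$ is deterministic, may depend on $N$, and stays bounded in $L_2$. We write $\hat{\mathfrak d}(V)$ when $p\,dx$ is replaced by the empirical measure. Perturbing $f$ by $o(1)$ in $L_2$ changes the inner supremum in $\mathfrak d_p$ by $o(1)$.

### 1.2 Notation

The symbol $\|\cdot\|$ denotes the $L_2$ or operator norm, and $\|\cdot\|_{HS}$ and $\|\cdot\|_{\rm tr}$ are the Hilbert–Schmidt and trace norms. An event holds *w.h.p.* if it fails with probability $O(N^{-C})$ for every $C$. We write $A\lesssim B$ if $A\le(\log N)^CB$ for some $C$, w.h.p. when $A$ is random. Constants may depend on all fixed parameters.

We identify functions with their coefficients in the orthonormal basis $\chi_k(x)=\cos2\pi k\cdot x+\sin 2\pi k\cdot x$, and put $\chi(x)=(\chi_k(x))_k$. A *multiplier* is a diagonal matrix that is even in $k$. Since $\chi_k^2+\chi_{-k}^2=2$, every trace class multiplier $B$ satisfies
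$$\langle\chi(x),B\chi(x)\rangle=\operatorname{tr}B\quad\text{for all }x.\tag{1.1}$$
Let $\Lambda=\operatorname{diag}(\lambda_k)$. The *level* of a frequency $k$ is $\ell_k=-\log\lambda_k$, and $\ell_{(1)}\le\ell_{(2)}\le\cdots$ lists the levels with multiplicity.

### 1.3 Kernel principal components

The operator $Sf=\frac1N\sum_iK(\cdot,x_i)f(x_i)$ is self-adjoint on the kernel-induced space $\mathcal H$, whose norm is $\|f\|_{\mathcal H}=\|\Lambda^{-1/2}f\|$. Let $e^{-\hat\ell_1}\ge e^{-\hat\ell_2}\ge\cdots$ be its positive eigenvalues, with $\mathcal H$-orthogonal eigenfunctions $\psi_1,\psi_2,\dots$ spanning $\mathcal H_N$. Up to scale, $\psi_j(x)$ is the $j$-th (uncentred) principal component of the feature vector of $x$, and $(\psi_j(x_i))_i$ is the $j$-th eigenvector of the kernel matrix.

Define $W$ by $\langle f,Wf\rangle=\frac1N\sum_if(x_i)^2-\|f\|^2$, and let $D(E)=\operatorname{diag}(1-e^{\ell_k-E})$. Then
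$$S-e^{-E}=\Lambda\,(D(E)+W).\tag{1.2}$$
In particular, the number of $\hat\ell_j<E$ is the positive index of the form $D(E)+W$ on $\mathcal H$.

## 2 Results

Near a given level, (1.2) will reduce to a multiplier plus white noise, restricted to a thin shell of frequencies. We therefore start with that model.

### 2.1 Almost eigenvectors in a Gaussian model

Let $\mathcal K_1,\dots,\mathcal K_r\subset\mathbb Z^d$ be disjoint sets, each symmetric under $k\mapsto-k$, whose union $\mathcal K$ has $m\le N$ elements. Let $U_i$ and $U$ be the corresponding spaces of functions, with orthogonal projections $P_i$ and $P$. Let $\rho\ge1$ satisfy
$$\#\{k\in\mathcal K:k+q\in\mathcal K\}\le\rho\quad\text{for all }q\ne0 .$$
Let $\xi$ be white noise with its mean removed, so that $\operatorname{Var}\int\xi f=\|f\|^2-(\int f)^2$. Put $H_i=D_i+P_i\xi P_i$, where $D_i$ is a deterministic real multiplier on $U_i$.

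**Lemma 1** *There is a constant $C_d$ with the following property. Fix $r,\kappa,C_0>0$ and put $L=N^\kappa$. Suppose that, for some $\eta=\eta(N)>0$:*

- *(H1) $\eta^2\le m\lesssim\eta^2L^{12}$, $\|D_i\|\lesssim\eta L^{11}$, and $\#\{k:|D_i(k)|\le t\}\lesssim\eta Lt$ for $t\ge\eta L$;*
- *(H2) $\|f\|_{2+2/d}\le L\|f\|$ for all $f\in U$;*
- *(H3) $\rho\le mL^{-C_d}$.*

*Then w.h.p. $\mathfrak d_p(Y_1+\dots+Y_r)=o(1)$, uniformly over all subspaces $Y_i\subset U_i$ such that*
$$\dim Y_i\ge\eta^2L^{3/4}\quad\text{and}\quad\|H_iu\|\le C_0\eta\|u\|\ \text{ for all }u\in Y_i.\tag{2.1}$$

### 2.2 The population spectrum

**Lemma 2** *For almost every $a$, two frequencies share a level only if they differ by signs of coordinates. Moreover, fix $A>0$. All but $o(N^\beta)$ indices $j\le AN^\beta$ have the following properties, with $\ell=\ell_{(j)}$.*

*(a) $\#\{k:0<|\ell_k-\ell|\le t\}\lesssim tN^\beta$ for all $t\in[1/N,1]$.*

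*(b) Suppose that $c_0>0$ and $\Delta\in[N^{c_0-\beta},R^{-2}]$ are given in advance. The window $\{k:|\ell_k-\ell|\le\Delta\}$ has at least $\Delta N^\beta/\log N$ elements. The fraction of these in any slab of bounded width is $\lesssim N^{-c_1}$, where $c_1=c_1(c_0,\beta,d)>0$.*

We call such indices *good*. We also need a consequence of the decoupling theorem of Bourgain and Demeter [15].

**Lemma 3** ([16], Theorem 1.1) *Let $\epsilon>0$. If the frequencies of $f$ satisfy $|k|\le CR$ and $|Q(k)-t|\le C$ for some $t$, then $\|f\|_{2+2/d}=O(R^\epsilon)\|f\|$.*

### 2.3 Main result: the length of a Gaussian block

We repeatedly use the matrix Bernstein inequality [17]. If $A_i$ are independent centred matrices of size at most $N^C$ with $\|A_i\|\le b$, then
$$\Big\|\sum A_i\Big\|\lesssim\Big\|\sum\mathbb EA_iA_i^T\Big\|^{1/2}+\Big\|\sum\mathbb EA_i^TA_i\Big\|^{1/2}+b.\tag{2.2}$$
The corresponding bounds hold for subexponential summands and for Gaussian and centred Poisson integrals. In the weighted matrices below, frequencies $|k|>N^C$ contribute at most $N^{-10}$ when $C$ is large, so we discard them when applying (2.2).

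Fix a good index $j$ and a small $\kappa>0$, and put
$$\ell=\ell_{(j)},\qquad L=N^\kappa,\qquad\Gamma=\max(N^{\beta-1},N^{-1/2}),\qquad\Omega_t=|D(\ell)|+t .$$

#### 2.3.1 Locating the sample eigenvalues

For $\Gamma\le t\le1$, Lemma 2(a) and $\sum\lambda_k=O(N^\beta)$ give $\operatorname{tr}\Omega_t^{-1}\lesssim N^\beta+1/t\le2N\Gamma$. By (1.1) and (2.2),
$$\|\Omega_t^{-1/2}W\Omega_t^{-1/2}\|\lesssim\sqrt{\Gamma/t}.\tag{2.3}$$
Choose $\Gamma_1=\Gamma(\log N)^C$ so that $\pm W\preceq\Omega_{\Gamma_1}/4$ w.h.p.

Then $D(\ell+\Gamma_1)+W$ is positive on the frequencies with $\ell_k\le\ell$, and $D(\ell-\Gamma_1)+W$ is negative on those with $\ell_k\ge\ell$. Likewise, for $\Gamma_1\le t=o(1)$, the form $D(\ell-t)+W$ is positive where $\ell_k\le\ell-3t$, and $D(\ell+t)+W$ is negative where $\ell_k\ge\ell+3t$. The min-max principle yields
$$|\hat\ell_j-\ell|\le\Gamma_1,\qquad\#\{i:|\hat\ell_i-\ell|\le t\}\le\#\{k:|\ell_k-\ell|<3t\}.\tag{2.4}$$
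The same bound on $W$ gives $\|S\|=O(1)$.

#### 2.3.2 Long blocks are not Gaussian

Let $U_0$ be the span of the frequencies at level $\ell$. Its dimension is at most $2^d$, so by (1.1) its unit vectors are bounded by $2^{d/2}$.

Take a unit vector $f\in U_0$, and put $t=\Gamma L$, $D=D(\ell)$ and $S'=e^\ell S-1$. By (1.2),
$$g:=(S'-\mathrm it)^{-1}S'f=\big(D-\mathrm it(1-D)+W\big)^{-1}Wf .$$
Since $|D-\mathrm it(1-D)|\ge c\,\Omega_t$, a Neumann series and (2.3) give $\|\Omega_t^{1/2}g\|\lesssim\sqrt{t/L}$. As $1-D\le\Omega_t/t$, it follows that $\|g\|_{\mathcal H}=o(1)$.

By the spectral theorem, $f$ differs by $o(1)$, in $\mathcal H$ and hence in $L_2$, from its projection on
$$\operatorname{span}\{\psi_i:i\in I\},\qquad I=\{i:|\hat\ell_i-\ell|\le t\}.$$
By (2.4), $I$ is an interval containing $j$. We now apply Lemma 2(a).

- If $\beta\ge1/2$, then $|I|\lesssim N^{2\beta-1+\kappa}$.
- If $\beta<1/2$ and $\kappa<1/2-\beta$, no other level lies within $3t$ of $\ell$, so $|I|\le\dim U_0$. The projection is injective on $U_0$, and therefore onto. Thus $\psi_j/\|\psi_j\|$ is itself within $o(1)$ of $U_0$.

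#### 2.3.3 Upper-bounding the effect of distant frequencies

From now on $\beta>1/2$, so that $N\Gamma=N^\beta$. Put
$$\Delta=\Gamma L^{10},\qquad\eta_0=\Gamma/L,\qquad\Omega=\Omega_\Gamma .$$
Because $\beta<d/(d+2)$, we have $\Delta\le R^{-2}$ for small $\kappa$. The subscript $w$ refers to the window $|\ell_k-\ell|\le\Delta$, and $o$ to the frequencies outside it.

Fix a deterministic $E$ with $|E-\ell|\le2\Gamma_1$, and write
$$D=D(E),\qquad X=\Omega^{-1/2}W\Omega^{-1/2},\qquad J=\Omega_o^{-1}D_o,\qquad s_0=N^{-1}\operatorname{tr}D_o^{-1}.$$
Both $J$ and $J^{-1}$ are bounded, and $|s_0|\lesssim\Gamma$. By (2.3), $\|X\|\lesssim1$ and $\|X_{oo}\|\lesssim L^{-5}$.

**Lemma 4** $\ \|X_{wo}J^{-1}X_{ow}-s_0\Omega_w^{-1}\|\lesssim L^{-5}$.

*Proof.* Let $f(x)=\Omega^{-1/2}\chi_w(x)$ and $g(x)=\Omega^{-1/2}\chi_o(x)$. Then
$$\|f\|^2,\|g\|^2\lesssim N\Gamma,\qquad\mathbb Eff^T\preceq1/\Gamma,\qquad\mathbb Egg^T\preceq C/\Delta,\qquad\mathbb Efg^T=0.$$
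The product in the lemma is
$$N^{-2}\sum_{i,i'}f(x_i)\,\langle g(x_i),J^{-1}g(x_{i'})\rangle\, f(x_{i'})^T.$$
By (1.1), the terms with $i=i'$ sum to $s_0(\Omega_w^{-1}+X_{ww})$, and $\|s_0X_{ww}\|\lesssim\Gamma\le L^{-10}$.

For the terms with $i\neq i'$ we use decoupling [18]. Up to constants, their sum has no larger tails than the sum in which each $x_{i'}$ comes from an independent sample. By (2.2), restoring the diagonal of that sum costs $\lesssim\Gamma$. Marking the second sample by primes, it remains to bound
$$X_{wo}J^{-1}X'_{ow}=\frac1N\sum_if(x_i)h(x_i)^T,\qquad h(x)=X'_{wo}J^{-1}g(x).$$
For fixed $x$, the vector $h(x)$ is a sum of independent centred terms. These have norm $\lesssim(N\Gamma)^{3/2}/N$ and total variance $\lesssim N\Gamma^2/\Delta$. Hence $\|h(x)\|^2\lesssim N\Gamma L^{-10}$, and a net of polynomial size makes this uniform in $x$. Also $\|\int hh^T\|\lesssim1/\Delta$. Applying (2.2) conditionally on the second sample gives the result. ∎

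Define $H_0=D_w-s_0+W_{ww}$.

**Lemma 5** *W.h.p. there is a linear map $\psi\mapsto u$, from $\operatorname{span}\{\psi_i:|\hat\ell_i-E|\le2\eta_0\}$ to functions with frequencies in the window, such that*
$$\|\psi-u\|\lesssim L^{-4}\|\psi\|,\qquad\|H_0u\|\le C\eta_0\|u\| .$$
*Moreover $\|\psi_o\|^2+\frac1N\sum_i\psi_o(x_i)^2=o(\|\psi\|^2)$.*

*Proof.* We have $\Omega_{\Gamma_1}\le2|D|+C\Gamma_1$. Writing $Df=(D+W)f-Wf$ and absorbing the last term by the choice of $\Gamma_1$, we obtain
$$\|\Omega^{1/2}f\|\lesssim\|\Omega^{-1/2}(D+W)f\|+\sqrt\Gamma\,\|f\|.\tag{2.5}$$
The same holds in the window with $H_0$ in place of $D+W$. Applying this to $f=(H_0+\mathrm i\eta_0)^{-1}g$ and taking adjoints gives
$$\|(H_0-\mathrm i\eta_0)^{-1}\Omega^{1/2}\|\lesssim\sqrt\Gamma/\eta_0.\tag{2.6}$$

Normalize $\psi$ by $e^{-E}\|\psi\|_{\mathcal H}^2=\langle\psi,(1-D)\psi\rangle=1$, and let $\varphi=(D+W)\psi$. By (1.2) and the spectral theorem, $\|(1-D)^{-1/2}\varphi\|\le3\eta_0$. Hence
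$$\|\varphi_w\|\le C\eta_0,\qquad\|\Omega^{-1/2}\varphi_o\|\le C\eta_0/\sqrt\Delta .$$
Now (2.5) gives $\|\Omega^{1/2}\psi\|\lesssim\sqrt\Gamma$. Therefore $\|\psi\|=1+o(1)$, $\|\psi_o\|\lesssim L^{-5}$ and $|\langle\psi_o,W\psi_o\rangle|\lesssim\Gamma$, which proves the last claim.

The outside rows of $(D+W)\psi=\varphi$ read
$$\Omega^{1/2}\psi_o=(J+X_{oo})^{-1}\big(\Omega^{-1/2}\varphi_o-X_{ow}\Omega^{1/2}\psi_w\big).$$
Substitute this in the window rows. By $\|X_{oo}\|\lesssim L^{-5}$ and Lemma 4,
$$H_0\psi_w=\varphi_w+\varphi',\qquad\|\Omega^{-1/2}\varphi'\|\lesssim L^{-5}\sqrt\Gamma .$$
By (2.6), the vector $g=(H_0-\mathrm i\eta_0)^{-1}\varphi'$ has norm $\lesssim L^{-4}$. Take $u=\psi_w-\operatorname{Re}g$. Then $H_0u=\varphi_w+\eta_0\operatorname{Im}g$. ∎

#### 2.3.4 Replacing the sample by white noise

**Lemma 6** *Let $P$ project on the union of $r$ good windows. For small $\kappa$, the sample can be coupled with $\xi$ so that $\|PWP-N^{-1/2}P\xi P\|\le\eta_0$ w.h.p.*

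*Proof.* The rank of $P$ is $m\lesssim N\Gamma^2L^{10}$. For small $\kappa$, each of $N^{-1/2}$, $m/N$ and $L^{-8}\sqrt{m/N}$ is $\lesssim\eta_0/L$, so errors of these sizes are acceptable. Write $\chi$ for $P\chi$.

First replace the sample by a Poisson process of intensity $N$. This adds or removes $\lesssim\sqrt N$ points, and by (2.2) it costs $\lesssim(\sqrt N+m)/N$. Restoring the mean of the white noise costs $\lesssim N^{-1/2}$.

Next divide $\mathbb T$ into cubes of side $1/R'$, where $R'=\lceil RL^8\rceil$, and let $x_c$ be the lowest corner of the cube containing $x$. Grid averages are exact for trigonometric polynomials of degree less than $R'$. So for unit $f$ in the range of $P$,
$$\int f(x_c)^2dx=1,\qquad\int|f(x)-f(x_c)|^2dx\le CL^{-16}.$$
Also $\|\chi(x)-\chi(x_c)\|^2\le CmL^{-16}$. Thus $B(x)=\chi\chi^T(x)-\chi\chi^T(x_c)$ satisfies $\|\int B^2\|\le CmL^{-16}$ and $\|B\|\le2m$. By (2.2), moving either centred noise to the corners costs $\lesssim L^{-8}\sqrt{m/N}+m/N$.

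Finally, the cell counts are independent Poisson variables with mean $\nu=N/R'^d$, and $\nu\ge L^{16}$ for small $\kappa$. By [19], each can be coupled to an $\mathcal N(\nu,\nu)$ variable with a difference of subexponential norm $O(\log\nu)$. Doing this independently in each cell costs $\lesssim\sqrt{m/(N\nu)}+m/N$. ∎

#### 2.3.5 Putting everything together

Choose $j_1,\dots,j_r$ independently and uniformly from $\{1,\dots,\lceil AN^\beta\rceil\}$, independently of the sample. Put
$$\eta=\sqrt N\eta_0,\qquad n'=\lceil\eta^2L^{3/4}\rceil=\lceil N^{2\beta-1-5\kappa/4}\rceil .$$
Use Lemma 2 with $c_0=2\beta-1$. With probability tending to one, all the $j_i$ are good and their windows are disjoint.

By $\|S\|=O(1)$, and by (2.4) at a larger good index, all the relevant $\hat\ell_j$ are bounded w.h.p. Hence $\sum_j(\hat\ell_{j+n'}-\hat\ell_j)=O(n')$, and only a fraction $O(L^{-1/4})$ of these differences exceed $\eta_0$. We may therefore assume that the $n'$ sample levels starting at $j_i$ lie within $2\eta_0$ of a grid point $E_i\in\eta_0\mathbb Z$ with $|E_i-\ell_{(j_i)}|\le2\Gamma_1$. There are $\lesssim L^r$ possible tuples of grid points, so statements holding w.h.p. hold for all of them at once.

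Apply Lemma 1 to the windows, with $D_i=\sqrt N(D_w(E_i)-s_0)$, where $s_0$ belongs to window $i$. Lemma 2 gives (H1), and Lemma 3 gives (H2).

For (H3), suppose that $k$ and $k+q$ lie in two given windows. Then $Q(k+q)-Q(k)$ lies in an interval of bounded length, so $k$ lies in a slab of bounded width. By Lemma 2(b) we can take $\rho\lesssim mN^{-c_1}$. Since $c_1$ does not depend on $\kappa$, (H3) holds for small $\kappa$.

By Lemmas 5 and 6, the blocks are within $o(1)$ of subspaces $Y_i$ satisfying (2.1). Their sum therefore has $\mathfrak d_p=o(1)$.

For $\hat{\mathfrak d}$, the last claim of Lemma 5 lets us drop the outside frequencies. The sets $\{u\le t\}$ with $u\in U$ have VC dimension at most $m+1=o(N)$, so their empirical and uniform measures agree up to $o(1)$ in probability.

This gives part (i) below, on choosing $\kappa$ so that $n'\ge N^\alpha$. Part (ii) follows from Section 2.3.2, applied at $j_1$ if $\beta<1/2$, and otherwise at the middle index of the block with $\kappa<\alpha-2\beta+1$.

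**Theorem 1** *Let $d\ge3$, $0\le\alpha<\beta<d/(d+2)$, $A>0$ and $r\ge1$. Let $V_j$ be the span of the $\lceil N^\alpha\rceil$ consecutive components starting at $\psi_j$. Let $j_1,\dots,j_r$ be independent uniform indices in $\{1,\dots,\lceil AN^\beta\rceil\}$, independent of the sample. For almost every $a\in[1,2]^d$, as $N\to\infty$:*

*(i) If $\alpha<2\beta-1$, then $V=V_{j_1}+\dots+V_{j_r}$ satisfies*
$$\mathfrak d_p(V)\to0\quad\text{and}\quad\hat{\mathfrak d}(V)\to0\qquad\text{in probability.}$$

*(ii) If $\alpha>2\beta-1$, then with probability tending to one $V_{j_1}$ contains a unit vector within $o(1)$ of a population eigenfunction. Consequently, for the uniform density,*
$$\mathfrak d_1(V_{j_1})\ge\Phi(-2^{d/2})-o(1).$$

**Comments.** Take $\alpha=0$. For $\beta<1/2$, a typical component estimates a population eigenspace and is not Gaussian. For $\beta>1/2$, any fixed number of typical normalized components are asymptotically independent standard Gaussians, by the Cramér–Wold theorem. This holds both at a new point and for the entries of the eigenvectors of the kernel matrix.

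The usual width for smoothness $s$ is $N^{-1/(2s+d)}$, which corresponds to $\beta=d/(2s+d)$. At that width the components are Gaussian for $1<s<d/2$ and are not Gaussian for $s>d/2$.

Since $p$ is arbitrary, the theorem also applies to class-conditional distributions.

**Corollary 1 (to Theorem 1)** *Attach binary labels to the points by any deterministic conditional law, with priors $\pi_0,\pi_1$ bounded away from zero. In case (i), every unit $f\in V$ is asymptotically $\mathcal N(0,1)$ within each class. Uniformly in $f$ and $t$, the rule $\mathbf 1\{f>t\}$ has error*
$$\pi_0\Phi(-t)+\pi_1\Phi(t)+o(1)\qquad\text{in probability.}$$

This follows because the class densities are bounded by $1/\pi_y$. The Gaussian error formula of [1] is thus valid on $V$ for every learned direction, but with equal class means. Gaussian-looking principal components are therefore not, by themselves, evidence that a useful discriminant direction is Gaussian.

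## 3 Conclusions

We have proved a form of the Gaussian Hilbert space assumption for standard kernels in fixed dimension, and found the exact exponent of the block length over which it holds. The Gaussianity comes from sampling: the population eigenfunctions are never Gaussian, and the sample eigenfunctions become so once the effective dimension passes $\sqrt N$.

The result is confined to uniform data, generic widths and typical indices. The restriction $\beta<d/(d+2)$ keeps the windows thin enough for Lemmas 2 and 3. Narrower kernels, the case $d=2$, non-uniform densities and the critical value $\alpha=2\beta-1$ are not treated. Nor have we bounded the error of KFLD on the whole of $\mathcal H_N$, which by part (ii) is not a Gaussian space.

## Appendix

### Proof of Lemma 1

Put $\delta=L^{-100}$. By (H1) and (H3), taking $C_d$ large makes $\rho/m$ and $1/\eta$ smaller than any fixed power of $1/L$ that we need.

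Round the entries of each $D_i$ to multiples of $\eta$, which changes only constants. Call the eigenspaces of the $D_i$ *bands*. There are $\lesssim L^{11}$ of them. A band $b$ is *large* if its dimension $m_b$ is at least $\delta m$. The other bands have total dimension $m_0\lesssim\delta L^{23}\eta^2$.

For a matrix $B$ on $U$, write $B(x,x)=\chi(x)^TB\chi(x)$. Parseval's identity and duality give
$$\Big\|P\Big(h-\int h\Big)P\Big\|_{HS}\le\sqrt\rho\,\|h\|,\qquad\|B(x,x)-\operatorname{tr}B\|\le\sqrt\rho\,\|B\|_{HS}.\tag{A.1}$$

**Step 1: the determinant.** We work in one window and drop its index. For $\zeta=\mathrm iy$ with $y\ge\eta$, let
$$G=(H-\zeta)^{-1},\qquad g=\mathbb E\operatorname{tr}G,\qquad\omega=\zeta+g.$$
Translation invariance gives $\mathbb EG(x,x)=g$. The Gaussian Poincaré inequality and (A.1) give $\operatorname{Var}G(x,x)\le\rho m^2/y^4$. By Gaussian integration by parts,
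$$(D-\omega)\,\mathbb EG=I+\mathbb E\big[\big(P(G(x,x)-g)P-G\big)G\big].$$
By (1.1), $\|PhP\|_{\rm tr}\le m\int|h|$. Hence
$$|g-\operatorname{tr}(D-\omega)^{-1}|\le m^2\sqrt\rho/y^4+m/y^3,\tag{A.2}$$
which is at most $\delta\eta$ when $y=\eta$.

Consider $\mathbb E\log\det(H-\zeta)-\log\det(D-\omega)-g^2/2$. It vanishes at $\mathrm i\infty$, and its derivative in $\zeta$ is $-(g-\operatorname{tr}(D-\omega)^{-1})\,\omega'$, where $|\omega'|\le1+m/y^2$. Integrating (A.2) shows that it is $O(\eta^2)$ at $\zeta=\mathrm i\eta$.

From now on $\zeta=\mathrm i\eta$, and we write $\omega=s+\mathrm i\gamma$. By (A.1), $\log|\det(H-\mathrm i\eta)|$ and $\operatorname{tr}G$ are Lipschitz in $\xi$, with constants $\sqrt{\rho m}/\eta$ and $\sqrt{\rho m}/\eta^2$. So there is an event $\mathcal E$, holding w.h.p., on which every window satisfies $\|H\|\le N^2$, $\operatorname{Im}\operatorname{tr}G\le\gamma$ and
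$$\log|\det(H-\mathrm i\eta)|\le\log|\det(D-\omega)|+\tfrac12\big(s^2-(\gamma-\eta)^2\big)+O(\eta^2).\tag{A.3}$$

We may assume that
$$c\,\eta L^{3/4}\le\gamma\lesssim\eta L.\tag{A.4}$$
Indeed, on $\mathcal E$, condition (2.1) implies $\dim Y\le(1+C_0^2)\eta\gamma$. If the lower bound fails, there are no subspaces to consider. For the upper bound, suppose $\gamma\ge\eta L$. Dyadic summation using (H1) gives $|\operatorname{tr}(D-\omega)^{-1}|\lesssim\eta L|\omega|/\gamma$, while (A.2) shows that this quantity is at least $|\omega|/2$.

**Step 2: typical directions.** Choose independent uniform unit vectors $z_b$ in the large bands, and let $Z$ be their span. Define
$$\mathcal C(y,y',v,v')=\int yy'vv'-\langle y,y'\rangle\langle v,v'\rangle-\langle y,v\rangle\langle y',v'\rangle-\langle y,v'\rangle\langle y',v\rangle .$$
We claim that, with probability at least $1/2$,
$$\mathfrak d_p(Z)=o(1)\quad\text{and}\quad|\mathcal C(y,y',v,v')|\le\delta\ \text{ for all unit }y,y'\in Z,\ v,v'\in U.\tag{A.5}$$
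Write $z_b=g_b/\|g_b\|$, with $g_b$ standard Gaussian in band $b$.

For a unit vector $(c_b)$, the field $f=\sum c_bg_b/\sqrt{m_b}$ is $\mathcal N(0,1)$ at every point, by (1.1). If $\phi$ is $(\log N)$-Lipschitz, then $\int\phi(f)p$ has the standard Gaussian expectation of $\phi$ as its mean. As a function of $(g_b)$ it has Lipschitz constant $\lesssim(\delta m)^{-1/2}$. Apply Gaussian concentration to polylogarithmically many ramps $\phi$ and to a $(\log N)^{-2}$-net of vectors $(c_b)$. The net has log-cardinality $\lesssim L^{11}$, which is polynomially smaller than $\delta m$. Since $\|g_b\|/\sqrt{m_b}\to1$ uniformly, the first claim follows.

For the second claim, use the basis $e^{2\pi\mathrm ik\cdot x}$. The entry of $\mathcal C$ at $(k_1,\dots,k_4)$ is $\mathbf 1\{\sum k_i=0\}$ minus the number of ways to split the four frequencies into opposite pairs. We bound the flattenings of this tensor.

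- With two indices on each side, the matrix splits into blocks indexed by $k_1+k_2$. Blocks with nonzero index have size at most $\rho$. The remaining block has at most two nonzero entries in each row and column. The norm is $O(\rho)$.
- With one index against three, the rows have disjoint supports of size $O(m\rho)$. The norm is $O(\sqrt{m\rho})$.

The iterated noncommutative Khintchine inequality ([20], Theorem 2.4) bounds the expected norm of a decoupled Gaussian matrix chaos of order two by $O(\log m)$ times the largest of these norms. Thus $\mathbb E\|\mathcal C(g_b,g'_{b'},\cdot,\cdot)\|\lesssim\sqrt{m\rho}$ for independent $g_b,g'_{b'}$.

The same bound holds for $\mathcal C(g_b,g_b,\cdot,\cdot)$. Its mean has norm $2$ by (1.1), and its centred part is the conditional mean of $\mathcal C(g_b+g_b',g_b-g_b',\cdot,\cdot)$. Now divide by $\|g_b\|\|g_{b'}\|\ge\delta m/2$, sum over pairs of bands, and use Markov's inequality. This proves (A.5).

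Let $\mathcal T$ be the set of $z=(z_b)$ satisfying (A.5). It is deterministic and invariant under changing the sign of any $z_b$.

**Step 3: an averaged density.** Let $H=\bigoplus H_i$ and $D=\bigoplus D_i$. Let $\mu_H$ be the centred Gaussian measure on $U$ with covariance $\eta^2(H^2+\eta^2)^{-1}$. Its density is
$$\mu_H(u)=(2\pi\eta^2)^{-m/2}\,|\det(H-\mathrm i\eta)|\,\exp\Big(-\frac{\|Hu\|^2}{2\eta^2}-\frac{\|u\|^2}2\Big).$$
Fix $u=(u_i)$ with $\|u_i\|\le\eta L$. Put $\sigma_i^2=\eta^2+\|u_i\|^2$ and $v_i=u_i/\sigma_i$. Since $Hu$ is Gaussian with mean $Du$,
$$\mathbb E\,e^{-\|Hu\|^2/2\eta^2}=\eta^m\prod_i\sigma_i^{-\dim U_i}\,(\det M)^{-1/2}\,e^{-\langle Dv,M^{-1}Dv\rangle/2},\tag{A.6}$$
where
$$\langle y,My\rangle=\sum_i(1-\|v_i\|^2)\|y_i\|^2+\int\Big(\sum_iy_iv_i\Big)^2-\Big(\sum_i\langle y_i,v_i\rangle\Big)^2 .$$

The blocks of $M-I$ are $P_i(h-\int h)P_{i'}-v_iv_{i'}^T$, with $h=v_iv_{i'}$. Split $h$ at height $T=\sqrt{m/\rho}$. The lower part has $L_2$ norm at most $\sqrt T$. By (H2), the upper part has $L_1$ norm at most $L^3T^{-1/d}$. By (A.1),
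$$\|M-I\|_{\rm tr}\le r^2\big(\sqrt{m\rho T}+2mL^3T^{-1/d}+1\big)\le\delta m .$$
As $M\succeq1/(2L^2)$, we obtain $\log\det M\ge-2L^2\delta m\ge-\eta^2$.

Now take any $z\in\mathcal T$, and let $\bar v_i$ be the projection of $v_i$ on $Z$. By (A.5) and the orthogonality of the windows,
$$\langle y,My\rangle\le(1+r\delta)\sum_i\big(\|y_i\|^2+\langle y_i,\bar v_i\rangle^2\big)\qquad(y\in Z).$$
The space $Z$ is invariant under $D$. Maximizing $2\langle y,Dv\rangle-\langle y,My\rangle$ over $y\in Z$ gives
$$\langle Dv,M^{-1}Dv\rangle\ge\sum_i\Big(\|D\bar v_i\|^2-\frac{\langle\bar v_i,D\bar v_i\rangle^2}{1+\|\bar v_i\|^2}\Big)-\eta^2.\tag{A.7}$$

All our bounds now factorize over windows, so we again drop the index. Put $\tau=\|\bar v\|^2\le1$ and $q=\langle\bar v,(D-s)\bar v\rangle$. The summand in (A.7) equals
$$\|(D-s)\bar v\|^2+s^2-\frac{(q-s)^2}{1+\tau}.\tag{A.8}$$
Let $c_b$ be the value of $D-s$ on band $b$, and let $\nu_b=1/(c_b^2+\gamma^2)$. Sums over $b$ below run over the large bands. The imaginary and real parts of (A.2) give
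$$\sum m_b\nu_b\le1,\qquad\Big|s-\sum m_b\nu_bc_b\Big|\le\delta\eta+m_0/\gamma\lesssim\delta L^{23}\eta .$$
Since $|q|+|s|\lesssim\eta L^{12}$, we may replace $s$ in $(q-s)^2$ by $\sum m_b\nu_bc_b$ at a cost of $O(\eta^2)$.

Define $t_b$ by $\|\bar v_b\|^2=m_b\nu_bt_b$, so that $\|(D-s)\bar v\|^2=\sum m_bt_b-\gamma^2\tau$. We use the elementary bound behind Pinsker's inequality,
$$(t-1)^2\le\tfrac13(2+4t)(t-1-\log t).$$
By Cauchy–Schwarz,
$$\Big(\sum m_b\nu_bc_b(t_b-1)\Big)^2\le\frac{2+4\tau}3\sum m_b\nu_bc_b^2(t_b-1-\log t_b)\le(1+\tau)\sum m_b(t_b-1-\log t_b).$$
Hence (A.8) is at least
$$s^2-\gamma^2\tau+\sum m_b(1+\log t_b)-O(\eta^2).$$
Finally, $\tau=\|v\|^2-\operatorname{dist}(v,Z)^2$, and
$$\gamma^2\|v\|^2-(\gamma-\eta)^2-\|u\|^2=-(\sigma-\gamma\eta/\sigma)^2\le0 .$$

Insert these bounds and (A.3) in the density, using (A.6). A large band contributes $(2\pi e\,\sigma^2\nu_bt_b)^{-m_b/2}$, and the other bands together contribute at most $N^{Cm_0}=e^{O(\eta^2)}$. Since $\sigma^2m_b\nu_bt_b=\langle u_b,z_b\rangle^2$, we conclude that for **every** $z\in\mathcal T$,
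$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mu_H(u)\big]\le\exp\Big(O(\eta^2)-\frac12\sum_i\gamma_i^2\operatorname{dist}(v_i,Z)^2\Big)\prod_{b\text{ large}}\Big(\frac{m_b}{2\pi e\langle u_b,z_b\rangle^2}\Big)^{m_b/2}.\tag{A.9}$$

**Step 4: integration.** The Blaschke–Santaló inequality says that the product of the volumes of a symmetric convex body and its polar is largest for a ball. See [21] for its use as a concentration inequality on the sphere.

Suppose $f,g\ge0$ are even functions on $S^{n-1}$ with $f(\theta)g(z)|\langle\theta,z\rangle|^n\le1$. The star bodies with radial functions $f^{1/n}$ and $g^{1/n}$ lie in each other's polars. Hence $\int f\int g\le1$ for the uniform probability measure. This extends to products of spheres by integrating one factor at a time. Taking $g=\mathbf 1_{\mathcal T}$ gives
$$\int\inf_{z\in\mathcal T}\prod_b|\langle\theta_b,z_b\rangle|^{-m_b}\,d\theta\le2.\tag{A.10}$$

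Let $\mathcal B$ be the set of $u$ such that:

- $\|u_i\|\le\eta L$ for all $i$;
- $\|u_b\|\ge N^{-4}$ for all large bands $b$;
- $\max_i\operatorname{dist}(v_i,Z)\ge1/\log N$ for all $z\in\mathcal T$.

Minimize (A.9) over $z$, and integrate over $\mathcal B$ using polar coordinates in each large band. The radial integrals have the form $\int dt/t=O(\log N)$. The constants satisfy $|S^{n-1}|(n/2\pi e)^{n/2}\le C\sqrt n$, and the angular integral is (A.10). The other bands contribute a volume of at most $N^{Cm_0}$. By (A.4),
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mu_H(\mathcal B)\big]\le\exp\big(-c\,\eta^2L^{3/2}/\log^2N\big).\tag{A.11}$$

**Step 5: conclusion.** Suppose that $\mathcal E$ holds and that there are unit vectors $f_i\in U_i$ with $\|H_if_i\|\le C_0\eta$ and
$$\max_i\operatorname{dist}(f_i,Z)\ge2/\log N\quad\text{for every }z\in\mathcal T.\tag{A.12}$$
Put $h=\eta L^{5/8}\sum f_i$. Let $\mathcal A$ consist of those $u'$ with $\|u'\|\le\eta L^{9/16}$ for which both $h+u'$ and $h-u'$ have norm at least $N^{-4}$ in every large band.

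The covariance of $\mu_H$ has trace at most $\eta\sum\gamma_i\lesssim\eta^2L$, and least eigenvalue at least $N^{-4}/2$. Therefore $\mu_H(\mathcal A)\ge1/2$. For $u\in h+\mathcal A$ we have $v_i=f_i+O(L^{-1/16})$, so $h+\mathcal A\subset\mathcal B$. Since $\mathcal A$ is symmetric,
$$\mu_H(\mathcal B)\ge e^{-(\|h\|^2+\|Hh\|^2/\eta^2)/2}\,\mu_H(\mathcal A)\ge\tfrac12e^{-C\eta^2L^{5/4}}.$$
By (A.11) and Markov's inequality, w.h.p. no vectors as in (A.12) exist. Every unit vector of $Y_1+\dots+Y_r$ is then within $2\sqrt r/\log N$ of some $Z$ satisfying (A.5). This proves the lemma. ∎

### Proof of Lemma 2

The first claim holds whenever the $a_i$ are rationally independent. All levels in question are bounded, so $|k|\le CR$ and $|\ell_k-\ell_l|\asymp|Q(k)-Q(l)|/R^2$. We count close pairs by averaging over $Q$, as in Sarnak's work on pair correlation [22].

Consider pairs with $|k|,|l|\le CR$ and $|k-l|\le\theta R$, where $\theta R\ge1$. If $T=\max_i|k_i^2-l_i^2|\ge1$, then the set of $a$ with $|Q(k)-Q(l)|\le tR^2$ has measure at most $2tR^2/T$. Also $T=O(\theta R^2)$.

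In one coordinate, $O(R)$ pairs have $k_i^2=l_i^2$. By factorization, $O(T\log R)$ pairs have $0<|k_i^2-l_i^2|\le2T$. So $\lesssim T(\theta R^2)^{d-1}$ pairs $(k,l)$ have their maximum in $[T,2T)$.

Sum over dyadic $T$. Then apply Markov's inequality and the Borel–Cantelli lemma over dyadic values of $R$, $\theta R$ and $tR^2$. For almost every $a$, and $1/N\le t\le1$, this gives
$$\#\{(k,l):|k|,|l|\le CR,\ 0<|\ell_k-\ell_l|\le t,\ |k-l|\le\theta R\}\lesssim t\,\theta^{d-1}R^{2d}.\tag{A.13}$$
Part (a) follows by taking $\theta$ to be a large constant and applying Markov's inequality over $j$, for each dyadic $t$.

For (b), let $m$ be the size of the window. Divide the range of levels into intervals of length $\Delta$. Those containing fewer than $\Delta R^d/\log N$ levels account for $o(R^d)$ indices in total, which gives the lower bound on $m$.

Put $\theta=\max(R^{-1/2},N^{-c_0/(d-1)})$. A given pair of frequencies lies in $\lesssim\Delta R^d$ windows whose indices satisfy (a). By (A.13) and Markov's inequality, all but $o(R^d)$ windows therefore contain $\lesssim m^2\theta^{d-1}$ pairs at distance at most $\theta R$. By the choice of $\theta$, this bound also covers the at most $2^dm$ pairs with equal levels.

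Finally, use coordinates in which $Q$ is Euclidean. On the window, $|k|^2$ varies by $O(\Delta R^2)=O(1)$. The part of the window in a slab of bounded width thus lies within $O(\sqrt R)$ of a $(d-2)$-sphere of radius $O(R)$. It is covered by $O(\theta^{2-d})$ sets of diameter $\theta R$. If it has $n$ points, Cauchy–Schwarz gives $n^2\theta^{d-2}\lesssim m^2\theta^{d-1}$. Hence $n\lesssim m\sqrt\theta$. ∎
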